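# Fair Reinforcement Learning with a Second-Order Cost of Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair reinforcement learning (RL) agents are usually trained with a discount factor $\gamma$, even when their users care about long-run averages. The existing guarantee bounds the resulting loss of average welfare by a term linear in $1-\gamma$, in weakly communicating models. We show that the loss is quadratic for smooth social welfare functions (SWFs) such as generalized $\alpha$-fairness. Our results are: (1) an $O((1-\gamma)^2)$ bound, for every reward function if the SWF is smooth and strongly concave, and for almost every reward function if it is smooth and increasing; (2) a rounding procedure that preserves discounted returns and extends this bound from unichain models to all finite models; (3) lower bounds showing that the exponent 2 is optimal, that generalized Gini SWFs can lose a linear amount, and that stationary policies can lose a constant amount without rounding.

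## 1 Introduction

A controller that serves many users for a long time should be judged by the average reward that each of them receives. Most RL algorithms optimize discounted rewards instead, so it matters how much welfare this substitution costs.

Yu *et al.* [2023, Theorem 1] study this question for a continuous concave SWF $\psi$. For a weakly communicating model and $\gamma$ close to 1, they state that

$$\psi(\mu(\pi^*_\gamma))\ \ge\ \psi(\mu(\pi^*_1))-(1-\gamma)CK. \tag{1}$$

Here $\mu$ is the average reward vector, and $\pi^*_\gamma,\pi^*_1$ are optimal for the discounted and average criteria. The constant $C$ depends on the rewards and on $\psi$, and $K$ depends on the transitions. Their two main families of SWFs are the generalized Gini functions with entitlements ($\mathrm{G^3F}$) and the weighted sums of concave utilities, which include $\alpha$-fairness. We show that these families have different rates.

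**Contributions** We replace $1-\gamma$ in (1) by $(1-\gamma)^2$ for smooth SWFs (Section 4). The bound needs no communication assumption, holds for all $\gamma\in(0,1)$, and tolerates optimization error. We also prove that for every increasing concave SWF, discounted-optimal stationary policies are exactly Pareto-optimal for the average reward once $\gamma$ is large enough. Outside unichain models, one term of our bound depends on the policy, and we give an algorithm that removes it (Section 5). Finally, we prove that the exponent 2 cannot be improved, that the exponent for $\mathrm{G^3F}$ is exactly 1, and that the policy-dependent term cannot be dropped for stationary policies (Section 6).

## 2 Related Work

With one objective, discounted-optimal policies are average-optimal for $\gamma$ close to 1 [Blackwell, 1962], and bounds linear in $1-\gamma$ hold before that point [Kakade, 2001; Wang *et al.*, 2022; Zurek and Chen, 2024].

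With several objectives, the closest results are (1) and its predecessor for the generalized Gini SWF [Siddique *et al.*, 2020, Theorem 3.6]. The constant in the latter involves the spectral radius of a Drazin inverse attached to $\pi^*_\gamma$ itself. For constrained problems, Altman [1999] studies convergence in the discount factor, and Wei *et al.* [2025] use a first-order reduction for mixtures of deterministic policies. Our linear bound for such mixtures follows the same argument and is not new. We know of no earlier second-order bound. Stationary policies are also known to miss some achievable long-run frequencies in weakly communicating models [Mannor and Tsitsiklis, 2005; Yu, Baek and Lee, 2026], so we compare with the optimum over all policies.

Several of our tools have precedents. Stability of maximizers under quadratic growth is classical [Bonnans and Shapiro, 2000]. Such growth is known to be generic under linear perturbations [Bolte *et al.*, 2011], and our coordinatewise proof resembles the isolation lemma [Mulmuley *et al.*, 1987]. Feinberg and Rothblum [2012] split a stationary policy into deterministic ones with the same discounted occupancy, and Ortner [2006] gives related formulas for unichain stationary distributions. Our determinant expansion is inspired by the matrix-forest theorem [Chebotarev and Agaev, 2002], and our sampler by the algorithm of Wilson [1996].

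## 3 Background

**Notations** We write $\varepsilon=1-\gamma$, $\mathbf 1$ for the all-ones vector, and $\Delta_F$ for the simplex on a finite set $F$. The Euclidean norm is $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

### 3.1 Sequential Decision-Making

**Multiobjective MDP (MOMDP)** An MOMDP has $n$ states, $N$ state-action pairs, a transition function $P$, an initial distribution $d_0$, and rewards $R(s,a)\in\mathbb R^D$. Let $Y$ be the convex hull of the rewards and $\bar R$ its diameter. For a policy $\pi$ started from $d_0$, put

$$J_\gamma(\pi)=\varepsilon\,\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R_t,\qquad \mu(\pi)=\lim_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^T R_t .$$

The factor $\varepsilon$ puts both criteria on one scale. It does not change the optimal policies for $\mathrm{G^3F}$ or $\alpha$-fairness.

Let $F$ be the set of deterministic stationary policies. The model is *unichain* if each $f\in F$ has one recurrent class. A *lottery* $\lambda\in\Delta_F$ draws $f\sim\lambda$ once and follows it forever. Both $J_\gamma$ and $\mu$ are linear in $\lambda$, and we extend them linearly to $\mathbb R^F$.

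For any scalar reward $w\cdot R$, each criterion has an optimal policy in $F$ [Puterman, 1994, Chapters 6 and 9]. By separation, every discounted reward vector, and every limit point of expected average reward vectors, of any policy is therefore achieved by a lottery.

**Drazin Inverse** For stationary $\pi$, let $P_\pi^*$ be the Cesàro limit of $P_\pi^t$, let $H_\pi$ be the Drazin inverse of $I-P_\pi$, and let $\sigma_\pi$ be the spectral radius of $H_\pi$. We have $(I-P_\pi)H_\pi=I-P^*_\pi$. The nonzero eigenvalues of $H_\pi$ are the reciprocals of those of $I-P_\pi$, and the multiplicity of the eigenvalue 0 is the number of recurrent classes [Puterman, 1994, Appendix A]. Define

$$K=\max_{f\in F}\|H_f\|_\infty,$$

which depends only on $P$. The identity

$$\varepsilon(I-\gamma P_\pi)^{-1}-P^*_\pi=\varepsilon\big[I-\varepsilon(I-\gamma P_\pi)^{-1}P_\pi\big]H_\pi$$

shows that its left side has norm at most $2\varepsilon\|H_\pi\|_\infty$. Hence $J_\gamma(\pi)\to\mu(\pi)$ as $\gamma\to1$. Two distributions on $Y$ at $\ell_1$-distance $r$ have means at most $r\bar R/2$ apart, so

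$$\|J_\gamma(d)-\mu(d)\|\le\varepsilon K\bar R\,\|d\|_1\qquad(d\in\mathbb R^F). \tag{2}$$

### 3.2 Fairness

An SWF $\psi$ is a finite concave function on an open convex set $U\supset Y$. It is *increasing* if it is strictly increasing in each coordinate, in which case all its supergradients have positive entries. It is *$L$-smooth* on a set if its gradient is $L$-Lipschitz there.

**Preferential Treatment** Fix positive entitlements $p_1,\dots,p_D$ summing to 1, with $D\ge2$. The first family of Yu *et al.* [2023] is

$$\mathrm{G^3F}(v)=\sum_i\big[\omega(p_{(1)}+\dots+p_{(i)})-\omega(p_{(1)}+\dots+p_{(i-1)})\big]v_{(i)},$$

where users are ordered so that $v_{(1)}\le\dots\le v_{(D)}$. The function $\omega$ is a concave, piecewise linear, increasing bijection of $[0,1]$, with $\omega(x)>x$ on $(0,1)$. This SWF is increasing and concave [Yu *et al.*, 2023, Lemma 1].

The second family is $\phi_{p,u}(v)=\sum_ip_iu(v_i)$. If $u$ is $C^2$ with $u''<0$, then $\phi_{p,u}$ is smooth and strongly concave on the compact set $Y$. This covers generalized $\alpha$-fairness with positive rewards, for every $\alpha>0$.

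**Tools** We use three standard facts.

- **(T1)** The supergradients of $\psi$ over a compact subset of $U$ form a compact set. If $v$ maximizes $\psi$ on a convex set $Z\subset U$, then $v$ maximizes $z\mapsto w\cdot z$ on $Z$ for some supergradient $w$ at $v$ [Rockafellar, 1970, Theorems 24.7 and 27.4].
- **(T2)** For each linear map $T$ from $\mathbb R^F$ to a normed space there is $\kappa>0$ with the following property. For all $\lambda,\lambda'\in\Delta_F$, some $\lambda''\in\Delta_F$ satisfies $T\lambda''=T\lambda'$ and $\|\lambda-\lambda''\|_1\le\kappa\|T\lambda-T\lambda'\|$ [Hoffman, 1952].
- **(T3)** Let $\nu$ be a finite measure on $\mathbb R$ and $M>0$. The set of $s$ such that $\nu((s-r,s+r))>2Mr$ for some $r>0$ has length at most $2\nu(\mathbb R)/M$. This is the Hardy–Littlewood inequality [Garnett, 1981, Chapter I].

Let $W$ be the set of supergradients over $Y$ and $G=\max_{w\in W}\|w\|$. Then $\psi$ is $G$-Lipschitz on $Y$.

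## 4 Problem Statement and Discussions

A policy is *$\delta$-optimal* if $\psi(J_\gamma(\pi))$ is within $\delta$ of its maximum over all policies, and *$\psi$-$\gamma$-optimal* if this holds with $\delta=0$. We want to bound its loss

$$\operatorname{gap}(\pi)=\psi^*-\psi(\mu(\pi)),\qquad \psi^*=\max_{\lambda\in\Delta_F}\psi(\mu(\lambda)).$$

By Section 3.1, $\psi^*$ is the optimal average welfare over all policies. Let $\Lambda^*$ be the set of lotteries attaining it. The instance has *quadratic growth* with constant $m>0$ if

$$\operatorname{gap}(\lambda)\ge m\min_{\lambda^*\in\Lambda^*}\|\lambda-\lambda^*\|_1^2\qquad(\lambda\in\Delta_F). \tag{3}$$

This condition does not involve $\gamma$ and does not require a unique optimal policy.

**Difficulties** The difference $J_\gamma(\pi)-\mu(\pi)$ is typically of order $\varepsilon$, so a quadratic bound requires the first-order terms to cancel. Moreover, (2) does not extend uniformly to stationary stochastic policies, because $\sigma_\pi$ can be unbounded over them.

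### 4.1 Theoretical Discussion

**Bounds** Define

$$K_\pi=\begin{cases}0&\text{if $\pi$ is a lottery,}\\ (n-1)K/\gamma&\text{if $\pi$ is stationary and the model is unichain,}\\ (n-1)\sigma_\pi/\gamma&\text{if $\pi$ is stationary and the model is not unichain.}\end{cases}$$

**Theorem 1.** *Consider any finite MOMDP and any $\gamma\in(0,1)$. Let $\pi$ be a $\delta$-optimal lottery or stationary policy.*

*(a) For every concave $\psi$, $\ \operatorname{gap}(\pi)\le\delta+(1-\gamma)\,G\bar R\,(2K+K_\pi)$.*

*(b) If $\psi$ is $L$-smooth on $Y$ and (3) holds, then, with $C=\bar R(2G+L\bar R)$,*

$$\psi(\mu(\pi))\ \ge\ \psi^*-4\delta-(1-\gamma)^2\left(\frac{C^2K^2}{2m}+CK_\pi^2\right). \tag{4}$$

*(c) The hypotheses of (b) hold whenever $\psi$ is smooth and strongly concave on $Y$. If $\psi$ is increasing with a locally Lipschitz gradient, they hold for Lebesgue-almost every reward function in $U^N$.*

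*Proof.* We use Lemmas 1 and 2, which are proved independently below. Part (c) follows from Lemma 2.

*Lotteries.* Let $\lambda$ be $\delta$-optimal, let $\lambda^*$ be an $\ell_1$-nearest point of $\Lambda^*$, and put $d=\lambda-\lambda^*$. Define $E(\nu)=\psi(J_\gamma(\nu))-\psi(\mu(\nu))$ on $\Delta_F$. Since $\psi(J_\gamma(\lambda^*))\le\psi(J_\gamma(\lambda))+\delta$,

$$\operatorname{gap}(\lambda)\le\delta+E(\lambda)-E(\lambda^*). \tag{5}$$

By (2), $|E|\le\varepsilon KG\bar R$, which gives (a) for lotteries.

Under the hypotheses of (b), the derivative of $E$ in direction $d$, at any $\nu$ between $\lambda^*$ and $\lambda$, is

$$\nabla\psi(J_\gamma(\nu))\cdot\big(J_\gamma(d)-\mu(d)\big)+\big(\nabla\psi(J_\gamma(\nu))-\nabla\psi(\mu(\nu))\big)\cdot\mu(d).$$

The entries of $d$ sum to zero, so $\|\mu(d)\|\le\bar R\|d\|_1/2$. By (2), the derivative is at most

$$G\varepsilon K\bar R\|d\|_1+L\varepsilon K\bar R^2\|d\|_1/2=\varepsilon KC\|d\|_1/2.$$

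Integrating, and using (5) and (3),

$$\operatorname{gap}(\lambda)\le\delta+\frac{\varepsilon KC}2\sqrt{\frac{\operatorname{gap}(\lambda)}m}\le\delta+\frac{\operatorname{gap}(\lambda)}2+\frac{\varepsilon^2K^2C^2}{8m}.$$

Therefore

$$\operatorname{gap}(\lambda)\le2\delta+\frac{\varepsilon^2K^2C^2}{4m}. \tag{6}$$

*Stationary policies.* Lemma 1 provides lotteries $\lambda^\gamma,\lambda^1$ and $\eta\in[0,1)$ such that

$$J_\gamma(\pi)=J_\gamma(\lambda^\gamma),\qquad\mu(\pi)=\mu(\lambda^1),\qquad\lambda^\gamma\ge(1-\eta)\lambda^1,\qquad\eta\le\varepsilon K_\pi. \tag{7}$$

In particular, $\lambda^\gamma$ is $\delta$-optimal. Put $v=\mu(\lambda^\gamma)$ and $e=\mu(\lambda^1)-v$. Since $\lambda^\gamma=(1-\eta)\lambda^1+\eta\lambda'$ for some lottery $\lambda'$, we have $\|e\|\le\eta\bar R$. Hence

$$\operatorname{gap}(\pi)\le\operatorname{gap}(\lambda^\gamma)+G\bar R\eta, \tag{8}$$

which completes (a).

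For (b), suppose first that $\eta\le1/2$. Then $2\lambda^\gamma-\lambda^1$ is a lottery with average reward $v-e$, so $\psi(v-e)\le\psi^*$. Smoothness gives

$$\psi(v+e)\ge2\psi(v)-\psi(v-e)-L\|e\|^2\ge2\psi(v)-\psi^*-L\bar R^2\eta^2.$$

Thus $\operatorname{gap}(\pi)\le2\operatorname{gap}(\lambda^\gamma)+C\eta^2$. If $\eta>1/2$, the same inequality follows from (8), because $\eta\le2\eta^2$. Combining it with (6) and (7) proves (4). □

For generalized $\alpha$-fairness, the loss is thus $O((1-\gamma)^2)$ for every optimal stationary policy of a unichain model, and for every optimal lottery of any finite model. Up to instance-dependent constants, the horizon $1/(1-\gamma)$ needed for a given accuracy is the square root of the one required by (1).

**Splitting a Stationary Policy** The next lemma represents the two criteria by two lotteries, one of which nearly dominates the other. Write $\pi[f]=\prod_s\pi(f(s)\mid s)$.

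**Lemma 1.** *For every stationary $\pi$, the formula*

$$\lambda^\gamma_f=\pi[f]\,\frac{\det(I-\gamma P_f)}{\det(I-\gamma P_\pi)} \tag{9}$$

*defines a lottery. It has a limit $\lambda^1$ as $\gamma\to1$, and (7) holds for some $\eta\in[0,1)$.*

*Proof.* If $Q$ is substochastic, then $\det(I-xQ)$ does not vanish for $x\in[0,1)$. It is therefore positive there and nonnegative at $x=1$.

Row $s$ of $I-\gamma P_\pi$ is the $\pi(\cdot\mid s)$-average of the rows given by the individual actions. Multilinearity yields

$$\det(I-\gamma P_\pi)=\sum_f\pi[f]\det(I-\gamma P_f),$$

so $\lambda^\gamma$ is a lottery. The same expansion holds when one column is replaced by a user's expected one-step rewards. Cramer's rule then gives $J_\gamma(\pi)=J_\gamma(\lambda^\gamma)$, for every $d_0$.

Put $\tau=\varepsilon/\gamma$ and

$$\chi_\pi(\tau)=\det(\tau I+I-P_\pi)=\sum_kc_k(\pi)\tau^k .$$

Then $\chi_\pi(\tau)=\gamma^{-n}\det(I-\gamma P_\pi)$, so $c_k(\pi)=\sum_f\pi[f]c_k(f)$. Every coefficient is nonnegative, being a sum of principal minors of a matrix $I-Q$ with $Q$ stochastic.

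Let $j\ge1$ be the least index with $c_j(\pi)>0$. If $\pi[f]>0$, then $c_k(f)=0$ for all $k<j$. Consequently,

$$\lambda^\gamma_f=\frac{\pi[f]\chi_f(\tau)}{\chi_\pi(\tau)}\ \longrightarrow\ \lambda^1_f:=\frac{\pi[f]c_j(f)}{c_j(\pi)}\qquad(\gamma\to1).$$

Taking limits in $J_\gamma(\pi)=J_\gamma(\lambda^\gamma)$ gives $\mu(\pi)=\mu(\lambda^1)$. Since $\chi_f(\tau)\ge c_j(f)\tau^j$, we also have

$$\lambda^\gamma\ge\theta_\pi\lambda^1,\qquad\theta_\pi=\frac{c_j(\pi)\tau^j}{\chi_\pi(\tau)}\in(0,1].$$

Take $\eta=1-\theta_\pi$. With $\zeta$ ranging over the nonzero eigenvalues of $I-P_\pi$, counted with multiplicity,

$$1/\theta_\pi=\prod_\zeta|1+\tau/\zeta|\le(1+\tau\sigma_\pi)^{n-1}.$$

Bernoulli's inequality gives $\eta\le(n-1)\tau\sigma_\pi$.

In a unichain model, $j=1$ for every $f$, and hence for $\pi$. Then $\theta_\pi=\sum_f\lambda^\gamma_f\theta_f$. As $\sigma_f\le K$, we obtain $\eta\le(n-1)\tau K$. □

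**Quadratic Growth** Condition (3) follows from curvature of $\psi$. Without curvature, an arbitrarily small random change of the rewards produces it. Let $x(\lambda)\in\mathbb R^N$ be the long-run state-action distribution of $\lambda$. Let $\kappa$ be the constant in (T2) for the map $\lambda\mapsto x(\lambda)$ and the $\ell_1$-norm. It depends only on $P$ and $d_0$.

**Lemma 2.** *(i) If $\psi$ is differentiable and strongly concave on $Y$, then (3) holds for some $m>0$.*

*(ii) Let $\rho>0$ and $\beta\in(0,1)$. Suppose that $Y+[-\rho,2\rho]\mathbf 1\subset U$, and that on this set $\psi$ is $L$-smooth and $0<g_0\le\mathbf 1\cdot\nabla\psi\le g_1$. Add $\xi_{s,a}\mathbf 1$ to each $R(s,a)$, where the $\xi_{s,a}$ are independent and uniform on $[0,\rho]$. With probability at least $1-\beta$, the new instance satisfies (3) with*

$$m=\frac{\beta\rho\,g_0^2}{32\,\kappa^2N^3(g_1+3LD\rho)}.$$

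*(iii) If $\psi$ is increasing with a locally Lipschitz gradient, then almost every $R\in U^N$ satisfies (3) for some $m>0$.*

*Proof.* (i) Let $v^*$ be the optimal average vector and $m_0$ the modulus of strong concavity. First-order optimality gives $\operatorname{gap}(\lambda)\ge\frac{m_0}2\|\mu(\lambda)-v^*\|^2$. Now apply (T2) to the map $\mu$.

(ii) Put $V=g_1+3LD\rho$ and $M=2NV/(\beta\rho)$. Let $X=x(\Delta_F)$. The perturbed average reward of $x\in X$ is $v_\xi(x)=\sum_ix_i(R(i)+\xi_i\mathbf 1)$, where $i$ ranges over state-action pairs.

Fix $i$ and the other coordinates of $\xi$. For $s=\xi_i\in[-\rho,2\rho]$, define

$$h_x(s)=\psi(v_\xi(x))+LDs^2/2,\qquad h(s)=\max_{x\in X}h_x(s).$$

The derivative of the first term of $h_x$ is $x_i\,\mathbf 1\cdot\nabla\psi(v_\xi(x))$. It lies in $[0,g_1]$ and is $LD$-Lipschitz in $s$. So each $h_x$ is convex with slopes in $[-LD\rho,\,g_1+2LD\rho]$, and the same holds for $h$. The measure $\nu=h''$ on $(-\rho,2\rho)$ therefore has mass at most $V$.

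By (T3), all $s\in[0,\rho]$ outside a set of length $2V/M=\beta\rho/N$ satisfy

$$h(s+y)+h(s-y)-2h(s)=\int_0^{|y|}\nu((s-r,s+r))\,dr\le My^2\qquad(|y|\le\rho). \tag{10}$$

This bound on second differences defines a closed set of vectors $\xi$. By Fubini's theorem and a union bound, it holds for all $i$ at once with probability at least $1-\beta$.

Fix such a $\xi$, an optimal $x^*\in X$, and $x=x(\lambda)$. Let $g$ and $g^*$ be the values of $\mathbf 1\cdot\nabla\psi$ at $v_\xi(x)$ and $v_\xi(x^*)$, and put $b=gx-g^*x^*$. For coordinate $i$, convexity gives

$$h(s+y)\ge h(s)-\operatorname{gap}(\lambda)+yh_x'(s),\qquad h(s-y)\ge h(s)-yh_{x^*}'(s).$$

Adding these and using (10) yields $\operatorname{gap}(\lambda)\ge b_iy-My^2$. Since $|b_i|\le g_1\le V$, the choice $y=b_i/(2M)$ is allowed. Thus $b_i^2\le4M\operatorname{gap}(\lambda)$ for every $i$.

Both $x$ and $x^*$ sum to 1, so $|g-g^*|=|\sum_ib_i|\le\|b\|_1$. From $g^*(x-x^*)=b-(g-g^*)x$ we get

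$$g_0\|x-x^*\|_1\le2\|b\|_1\le4N\sqrt{M\operatorname{gap}(\lambda)}. \tag{11}$$

Applying (T2) gives the stated $m$.

(iii) Let $B\subset U^N$ be the set of reward functions for which no $c>0$ and $x^*\in X$ satisfy $\operatorname{gap}(\lambda)\ge c\|x(\lambda)-x^*\|_1^2$ for all $\lambda$. Such an $x^*$ is necessarily optimal, so (T2) gives (3) outside $B$. By compactness of $X$, the complement of $B$ is a countable union of relatively closed sets. Hence $B$ is measurable.

Given $R_0\in U^N$, the hypotheses of (ii) hold for all $R$ in a small ball $O$ around $R_0$, with a common small $\rho$. Letting $\beta\to0$ in (11) shows that, for each $R\in O$, we have $R+\xi\mathbf 1\notin B$ for almost every $\xi$. By Fubini's theorem, $B\cap(O+\xi\mathbf 1)$ is null for almost every $\xi$. For small $\xi$, the set $O+\xi\mathbf 1$ is a neighborhood of $R_0$. So $B$ is locally null, and therefore null. □

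**Exact Efficiency** The following result needs no smoothness, so it also applies to $\mathrm{G^3F}$.

**Theorem 2.** *For any finite MOMDP and any increasing concave $\psi$, there is $\gamma_0<1$ such that, for $\gamma>\gamma_0$, every $\psi$-$\gamma$-optimal lottery or stationary policy is Pareto-optimal for the average reward.*

*Proof.* For nonempty $T\subset F$, define

$$z(T)=\min_{w\in W}\ \max_{f\in T,\ f'\in F}\ w\cdot(\mu(f')-\mu(f))\ \ge0 .$$

Let $T$ be the support of a $\psi$-$\gamma$-optimal lottery. By (T1), there is $w\in W$ such that every $f\in T$ maximizes $w\cdot J_\gamma$. Then (2) gives $z(T)\le2GK\bar R\varepsilon$.

There are finitely many sets $T$, so this forces $z(T)=0$ once $\varepsilon$ is small enough. In that case all lotteries supported in $T$ maximize $w'\cdot\mu$ for some $w'\in W$. Since $w'$ is positive, they are Pareto-optimal.

For an optimal stationary policy, apply this to $\lambda^\gamma$. By (7), its support contains that of $\lambda^1$. □

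## 5 Proposed Algorithm

RL methods return stationary stochastic policies, and $K_\pi$ may be large when the model is not unichain. The lottery (9) has the same discounted return and no such term. Its support can be exponentially large, but it can be sampled with $n$ simulated trajectories.

**Last-Visit Rounding** Given a stationary policy, process each state $s$ once, in a fixed order:

1. Simulate the current policy from $s$, stopping after each action with probability $1-\gamma$.
2. Let $a$ be the action taken at the last visit to $s$.
3. Modify the current policy so that it always plays $a$ in $s$.

Then deploy the resulting deterministic policy.

**Theorem 3.** *Applied to $\pi$, last-visit rounding uses $n/(1-\gamma)$ simulated steps in expectation, and its output has law (9). If $\pi$ is $\delta$-optimal, the resulting lottery satisfies Theorem 1 with $K_\pi=0$.*

*Proof.* Each trajectory has expected length $1/(1-\gamma)$. Let $\pi'$ be the current policy when $s$ is processed, and let $\pi'_a$ be its modification that plays $a$ in $s$.

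Let $q_a$ be the probability of returning to $s$ before stopping, after playing $a$ there. It is the same under $\pi'$ and $\pi'_a$. Put $q=\sum_a\pi'(a\mid s)q_a\le\gamma$. The last action at $s$ equals $a$ with probability

$$\sum_{k\ge0}q^k\,\pi'(a\mid s)(1-q_a)=\pi'(a\mid s)\,\frac{1-q_a}{1-q}.$$

The expected number of visits to $s$ is $1/(1-q)=[(I-\gamma P_{\pi'})^{-1}]_{ss}$. This entry is the $(s,s)$ cofactor divided by $\det(I-\gamma P_{\pi'})$. The same formula holds for $\pi'_a$ and $q_a$, with the same cofactor, because only row $s$ changes. The probability above is therefore

$$\pi'(a\mid s)\,\frac{\det(I-\gamma P_{\pi'_a})}{\det(I-\gamma P_{\pi'})}.$$

Here $\pi'(a\mid s)=\pi(a\mid s)$, so the product over all states telescopes to (9). By Lemma 1, this lottery has the same discounted return as $\pi$. □

The procedure uses neither the rewards nor $\psi$, but it needs a simulator that can be started in any state. As in (1), welfare is evaluated on expected rewards, and the expectation now includes the draw of the policy. Welfare along a single trajectory is a different criterion [Santos *et al.*, 2025].

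## 6 Tightness Results

We test the conclusions and hypotheses of Theorem 1 on explicit instances.

**Can the exponents be improved?** They cannot, even if one may choose among all history-dependent optimal policies.

**Theorem 4.** *Let $\psi$ be increasing and concave. Consider two cases:*

- *$k=2$: some point of a segment $[v',v'']\subset U$ has larger welfare than both endpoints;*
- *$k=1$: $\psi$ has two non-proportional supergradients at some point.*

*In each case, there are $c>0$ and a communicating three-state MOMDP in which, for all $\gamma\in[1/2,1)$, every $\psi$-$\gamma$-optimal policy has gap at least $c(1-\gamma)^k$.*

*Proof.* We first find $v,z$ with $v\pm z\in U$, and $c>0$, such that

$$\psi(v+tz)\le\psi(v)-c|t|^k\qquad(|t|\le1). \tag{12}$$

For $k=1$, let $w_1,w_2$ be the given supergradients at $v$. Choose a small $z$ orthogonal to $w_1+w_2$ but not to $w_1$. The two supergradient inequalities give (12) with $c=|w_1\cdot z|$.

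For $k=2$, take $r>0$ so small that $t\mapsto\psi(v'+t(v''-v')+rt^2\mathbf 1)$ is defined on $[0,1]$ and attains its maximum at an interior point $t_0$. Let $v$ be the corresponding point of $U$, and put $z_0=v''-v'+2rt_0\mathbf 1$. For small $|t|$,

$$\psi(v+tz_0+rt^2\mathbf 1)\le\psi(v).$$

By (T1), all supergradients $w$ near $v$ satisfy $w\cdot\mathbf 1\ge g_0$ for some $g_0>0$. The supergradient inequality at $v+tz_0+rt^2\mathbf 1$ then gives $\psi(v+tz_0)\le\psi(v)-g_0rt^2$. A small multiple $z$ of $z_0$ satisfies (12).

In both cases, (12) and (T1) give a supergradient $w$ at $v$ with $w\cdot z=0$. Choose $b>0$ with $v-b\mathbf 1\in U$. Consider the following deterministic model, started in state $0$.

| State | Action | Reward |
|---|---|---|
| $0$ | move to $+$, or move to $-$ | $v+z$ |
| $\pm$ | stay | $v\pm z$ |
| $\pm$ | return to $0$ | $v-b\mathbf 1$ |

Every reward satisfies $w\cdot R\le w\cdot v$, strictly so for the return action. Hence neither discounted nor average welfare exceeds $\psi(v)$. A policy that returns with positive probability has discounted welfare strictly below $\psi(v)$.

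A policy that never returns, and moves to $+$ with probability $(1+y)/2$, has

$$J_\gamma=v+(\varepsilon+\gamma y)z,\qquad\mu=v+yz .$$

Taking $y=0$ shows that $\psi^*=\psi(v)$. By (12), the $\psi$-$\gamma$-optimal policies are exactly those that never return and have $y=-\varepsilon/\gamma$. Their gap is at least $c(\varepsilon/\gamma)^k$. □

The case $k=2$ covers every increasing, strictly concave SWF with $D\ge2$: take $v'\ne v''$ with equal welfare. The exponent for generalized $\alpha$-fairness is therefore exactly 2.

The case $k=1$ covers $\mathrm{G^3F}$. At a constant vector, the weight vector of each ordering of the users is a supergradient with sum 1. User 1 has weight $\omega(p_1)>p_1$ when ranked lowest and $1-\omega(1-p_1)<p_1$ when ranked highest, so these supergradients are not proportional. With Theorem 1(a), the exponent for $\mathrm{G^3F}$ is exactly 1.

**Is rounding necessary?** Among weakly communicating transition functions, the unichain ones are the only ones for which optimal stationary policies always have a vanishing loss.

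**Theorem 5.** *Let $\psi$ be a symmetric, increasing, concave SWF for two users, with $[1,2]^2\subset U$ and $\psi(\frac32,\frac32)>\psi(1,2)$. Let $P$ be weakly communicating but not unichain. There are rewards and an initial state such that, for all $\gamma$ close to 1, every $\psi$-$\gamma$-optimal stationary policy has gap $\psi(\frac32,\frac32)-\psi(1,2)$.*

*Proof.* Let $f\in F$ have distinct recurrent classes $S_1$ and $S_2$. Give the pair $(s,f(s))$ reward $(2,1)$ if $s\in S_1$ and $(1,2)$ if $s\in S_2$. Give all other pairs reward $(1,1)$, and start in $S_1$.

The policy $f$ has average reward $(2,1)$. By weak communication, following $f$ on $S_2$ and acting uniformly elsewhere gives $(1,2)$. The Pareto-optimal average vectors thus form the segment between these two points, and $\psi^*=\psi(\frac32,\frac32)$.

Let $\pi$ be optimal and stationary, with $\gamma>\gamma_0$. By Theorem 2, pairs with reward $(1,1)$ have long-run frequency zero. Any recurrent class that $\pi$ reaches therefore lies in $S_1\cup S_2$, and $\pi$ agrees with $f$ on it. It must be $S_1$ or $S_2$.

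If $S_1$ is such a class, the chain never leaves it, and $\mu(\pi)=(2,1)$. Otherwise $\mu(\pi)=(1,2)$. By symmetry, both give the stated gap. □

For stationary policies in general weakly communicating models, the constant $K$ in (1) must therefore depend on $\pi^*_\gamma$, as it does in Siddique *et al.* [2020], and the error term need not tend to zero. After rounding, $K$ depends on the transitions alone.

**Can the growth condition be dropped?** Make the states $\pm$ of the three-state model absorbing. For $q>2$, take $\psi(v)=v_1+v_2-|v_1-v_2|^q$ on $\{|v_1-v_2|<1/q\}$, where it is increasing, concave and smooth. Let entering $\pm$ pay $\pm(\frac12,\frac12)$ and staying pay $\pm(\frac b2,-\frac b2)$, with $0<b<1/q$.

With $y$ as above, the discounted welfare is $\varepsilon y-|\gamma by|^q$. Its maximizer has order $\varepsilon^{1/(q-1)}$, so the gap $|by|^q$ has order $\varepsilon^{q/(q-1)}$. Thus "almost every" in Theorem 1(c) cannot be replaced by "every".

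Nor can the constant in (4) be uniform over bounded reward functions. Take any increasing $\psi$, a point $v\in U$, a small $b>0$, and $\gamma\ge1/2$. In the same absorbing model, let entering $+$ pay $v+b\mathbf 1$, let staying in $+$ pay $v-\frac{\varepsilon b}{2\gamma}\mathbf 1$, and let all other rewards equal $v$. The discounted optimum enters $+$ and loses $\Omega(\varepsilon)$. These rewards vary with $\gamma$, whereas the quadratic rate concerns a fixed instance.

## 7 Conclusion

We determined the rate at which discounting loses long-run welfare for two standard classes of fair SWFs. It is quadratic in $1-\gamma$ for smooth, strongly concave SWFs, including generalized $\alpha$-fairness, and linear for generalized Gini SWFs. The upper bounds hold for stationary policies in unichain models and, after last-visit rounding, in all finite models. Three-state instances attain both rates.

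The constants $K$ and $1/m$ can be large, and our analysis is limited to finite models. Bounding these constants in structured domains and extending the rounding to large state spaces remain open.
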